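# WORST-CASE GROWTH OF THE NUMBER OF COMPONENTS OF THE SET OF STABILIZING STATIC DECENTRALIZED CONTROLLERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Lavaei showed that the stabilizing static decentralized controllers of a continuous-time system of order $n$ can form exponentially many connected components. We prove that the worst case is much larger and determine it up to a constant factor in the exponent. If the gain ranges over a subspace of dimension $d$, with $n\ge3$ and $1\le d\le n^2$, the largest possible number of components is $(2n^2/d)^{\Theta(d)}$. The lower bound holds for diagonal gains with $d$ independent entries. The maximum over all structures is therefore $2^{\Theta(n^2)}$, a rate that diagonal gains attain with on the order of $n^2$ loops. For diagonal state feedback, where the known lower bound is a Fibonacci number, the maximum is $e^{n\log n+O(n)}$. With at most $n$ inputs and outputs, we obtain $2^{\Omega(n^{3/2})}$ components for sparse state feedback and $2^{\Omega(n^{4/3})}$ components for unconstrained output feedback.

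**Key words.** decentralized control, static output feedback, connected components, Bézout bound

**AMS subject classifications.** 93A14, 93D15, 93B27, 14P25

## 1. Introduction.

A local search method that moves continuously through stabilizing controllers cannot leave the connected component in which it starts. The number of components is thus a basic measure of the difficulty of optimal decentralized control. Feng and Lavaei [6, Theorem 4.1] proved that no polynomial in the order $n$ of the system bounds this number. Their examples have at least $2^{n-1}$ components for suitable structures. For state feedback with independent diagonal gains, their lower bound is the $n$th Fibonacci number [6, Theorem 4.7]. These results do not say whether exponential growth is the worst that can happen.

This paper shows that it is not. For $n\ge 3$ and $1\le d\le n^2$, the largest number of components with $d$ free parameters lies between
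$$(2n^2/d)^{cd}\quad\text{and}\quad(14n^2/d)^d,$$
where $c>0$ is an absolute constant. The upper bound holds for every linear structure, and the lower bound needs only $d$ independent scalar loops. In particular, $2^{n-1}$ is replaced by $2^{\Theta(n^2)}$. In the diagonal state-feedback setting of [6], we replace the Fibonacci number by $(n-2)!$, which is optimal up to a factor $e^{O(n)}$.

The largest diagonal examples have more loops than states. We therefore also transfer the construction to an arbitrary sparsity pattern, at a cost in the order of the system. With at most $n$ inputs and outputs, this gives $2^{\Omega(n^{3/2})}$ components for sparse state feedback and $2^{\Omega(n^{4/3})}$ for output feedback with no structural constraint. We do not claim that these last two exponents are optimal.

Several lines of work are related to ours. The D-decomposition method counts stability regions for a small number of parameters [7]. The paper [3] gives structured examples with $2^{\lfloor n/2\rfloor}$ components in both continuous and discrete time, and [8] uses the topology of the stabilizing set to rule out convex reformulations. To our knowledge, all earlier lower bounds are of size $2^{O(n)}$. Static output feedback stabilization was recently proved NP-hard [1, 2, 10] and complete for the existential theory of the reals [9]. Those papers merge several plants into one by frequency separation, and Lemma 5.2 is a version of their technique.

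We also use three older ideas. The first is the modal decomposition of a network of identical agents [5]. The second is Strassen's use of quadratic weights to extract many independent products from one matrix product [13], extended to longer products in [4, 15]. The third is the critical point method for counting components [11], of which our upper bound is a direct application. The main contribution lies in the lower bounds.

Section 2 fixes the notation, and section 3 proves the upper bound. Section 4 treats diagonal state feedback. Section 5 contains the main theorem, and section 6 deals with prescribed sparsity patterns. Section 7 lists the remaining gaps. A perturbation argument is deferred to the appendix.

## 2. Problem formulation.

A plant of order $n$ is a system
$$\dot x=Ax+Bu,\qquad y=Cx,$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $C\in\mathbb R^{p\times n}$. The feedback is $u=Ky$, where $K$ belongs to a linear subspace $\mathcal S\subseteq\mathbb R^{m\times p}$. Let $\operatorname{spabs}(M)$ be the largest real part of an eigenvalue of $M$, and call $M$ stable if this number is negative. We count the connected components of
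$$\mathcal K_{\mathcal S}=\{K\in\mathcal S:\operatorname{spabs}(A+BKC)<0\}.$$

Let $N(n,d)$ be the supremum of this count over all plants of order $n$ and all subspaces of dimension $d$. Let $N_{\rm diag}(n,d)$ be the supremum when $m=p=d$ and $K=\operatorname{diag}(k_1,\dots,k_d)$ with independent entries. The closed-loop matrices in the diagonal case are exactly the families
$$A+k_1A_1+\dots+k_dA_d,\qquad \operatorname{rank}A_i\le1. \tag{2.1}$$
The function $N_{\rm diag}$ is nondecreasing in both arguments, because one can add decoupled stable states and gains that have no effect.

The following notion lets us track components through perturbations. Let $F$ be a continuous map from a finite-dimensional real vector space to square matrices. A *cell* of $F$ is a bounded open set $U$ such that $F$ is stable at some point of $U$ and $\operatorname{spabs}F>0$ on $\partial U$.

**Lemma 2.1.**

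(a) *If $F$ has $L$ disjoint cells, then the set on which $F$ is stable has at least $L$ bounded components.*

(b) *Finitely many cells of $F$ are also cells of $F'$ if $|\operatorname{spabs}F'-\operatorname{spabs}F|$ is small enough on their closures. In particular, cells of an affine family persist under small changes of its coefficients.*

(c) *If $U$ and $U'$ are cells of $F$ and $F'$, then $U\times U'$ is a cell of $(k,k')\mapsto F(k)\oplus F'(k')$.*

*Proof.* A component that meets a cell avoids its boundary and therefore lies inside it. This gives (a). Part (b) holds because $\operatorname{spabs}F$ has a positive minimum on the compact boundary of each cell. For (c), the spectral abscissa of a direct sum is the larger of the two abscissas, and each boundary point of $U\times U'$ has $k\in\partial U$ or $k'\in\partial U'$. ∎

## 3. An upper bound for all structures.

We use the multihomogeneous Bézout theorem [12] in the following form. Consider as many polynomial equations as unknowns, with the unknowns divided into groups of sizes $r_1,\dots,r_g$. Suppose that equation $i$ has degree at most $d_{ij}$ in group $j$. Then the number of complex solutions with nonsingular Jacobian is at most the coefficient of $\prod_j\xi_j^{r_j}$ in $\prod_i\sum_jd_{ij}\xi_j$.

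**Theorem 3.1.** *For all $n,d\ge1$,*
$$N(n,d)\le e^d\left(1+\frac{2n(n+1)}d\right)^d. \tag{3.1}$$
*Consequently, $N(n,d)\le(14n^2/d)^d$ for $d\le n^2$, and $N(n,d)\le14^{n^2}$ for every $d$.*

*Proof.* Choose coordinates $k\in\mathbb R^d$ on $\mathcal S$, and let $F(k)$ be the closed-loop matrix. Identify the symmetric $n\times n$ matrices isometrically with $\mathbb R^D$, where $D=n(n+1)/2$, and let $\iota$ represent the identity matrix. The operator $P\mapsto F(k)P+PF(k)^\top$ is represented by a matrix $\mathcal L(k)=\mathcal L_0+\sum_ik_i\mathcal L_i$, which is invertible on $\mathcal K_{\mathcal S}$. On that set, define
$$v(k)=-\mathcal L(k)^{-1}\iota,\qquad z(k)=-\mathcal L(k)^{-\top}\iota,\qquad f(k)=\iota^\top v(k)+\tfrac12\|k\|^2.$$
Differentiation gives $\partial_if=z^\top\mathcal L_iv+k_i$.

The vector $v(k)$ represents the solution $P\succ0$ of $FP+PF^\top=-I$. A unit left eigenvector $w$ of $F$ with eigenvalue $\lambda$ satisfies $2\operatorname{Re}(\lambda)\,w^*Pw=-1$. Hence
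$$\iota^\top v(k)=\operatorname{tr}P\ge\frac1{2|\operatorname{spabs}F(k)|}. \tag{3.2}$$

By Sard's theorem, $\nabla f$ has a regular value $a\in\mathbb R^d$. By (3.2), the function $f(k)-a^\top k$ tends to infinity at the boundary of $\mathcal K_{\mathcal S}$ and as $\|k\|\to\infty$. It therefore has a minimizer in every component. Each minimizer gives a solution $(k,v,z)$ of
$$\mathcal L(k)v+\iota=0,\qquad \mathcal L(k)^\top z+\iota=0,\qquad z^\top\mathcal L_iv+k_i=a_i\quad(1\le i\le d).$$

These solutions are nonsingular. Indeed, the Jacobian of the first $2D$ equations with respect to $(v,z)$ is the invertible matrix $\mathcal L(k)\oplus\mathcal L(k)^\top$. Its Schur complement in the full Jacobian is $\nabla^2f(k)$, which is invertible by the choice of $a$.

Apply the Bézout theorem with the groups $k$, $v$, and $z$. The number of components is at most the coefficient of $\xi_1^d\xi_2^D\xi_3^D$ in
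$$(\xi_1+\xi_2)^D(\xi_1+\xi_3)^D(\xi_1+\xi_2+\xi_3)^d.$$
All coefficients are nonnegative, so evaluation at $(\kappa,1,1)$ bounds this coefficient by $(1+\kappa)^{2D}(1+2/\kappa)^d$ for every $\kappa>0$. Taking $\kappa=d/(2D)$ proves (3.1).

If $d\le n^2$, then $1+2n(n+1)/d\le5n^2/d$, and $5e<14$. For general $d$, factor out the kernel of $K\mapsto BKC$ on $\mathcal S$. This preserves the number of components and leaves at most $n^2$ parameters. The last claim follows because $(14n^2/x)^x$ increases on $0<x\le n^2$. ∎

## 4. Factorial subclass.

We first consider the setting of [6, Theorem 4.7], in which each input measures one state. The idea is to make the characteristic polynomial symmetric in the shifted gains, and then to separate their different orderings by instability.

**Theorem 4.1.** *Let $n\ge3$, $C=I$, and $K=\operatorname{diag}(k_1,\dots,k_n)$. The largest number of components over all $A,B\in\mathbb R^{n\times n}$ lies between $(n-2)!$ and $e^n(2n+3)^n$. Its logarithm is therefore $n\log n+O(n)$.*

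*Proof.* The upper bound is (3.1) with $n$ parameters. For the lower bound, put $d=n-2$ and consider
$$\begin{aligned}
\dot x_i&=-ix_i+x_{n-1}+\sum_{l<i}u_l\qquad(1\le i\le d),\\
\dot x_{n-1}&=x_n,\\
\dot x_n&=-x_{n-1}-x_n-\gamma\sum_{l\le d}u_l,
\end{aligned}$$
with $u_i=k_ix_i$. The last two gains have no effect, so we work with $k\in\mathbb R^d$. Define
$$a(s)=\prod_{i=1}^d(s+i),\qquad\chi_k(s)=\prod_{i=1}^d(s+i+k_i).$$

The leading $d\times d$ block of the closed-loop matrix is triangular, with characteristic polynomial $a$. Let $w_i=x_{n-1}+\sum_{l\le i}u_l$. In the Laplace domain, $(s+i)x_i=w_{i-1}$, so $w_i=(1+k_i/(s+i))w_{i-1}$. The transfer function from $x_{n-1}$ to $\sum_{l\le d}u_l$ is thus $\chi_k/a-1$. By the Schur complement formula, the closed-loop characteristic polynomial is
$$\psi_k(s)=(s^2+s+1)a(s)+\gamma\bigl(\chi_k(s)-a(s)\bigr). \tag{4.1}$$

For each permutation $\pi$ of $\{1,\dots,d\}$, the gain $k^\pi$ with entries $\pi(i)-i$ has $\chi_{k^\pi}=a$ and is stabilizing. We show that these gains lie in different components when $\gamma$ is large.

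Since $\deg(\chi_k-a)\le n-3$, the coefficients $c_1,c_2$ of $s^{n-1},s^{n-2}$ in (4.1) do not depend on $k$ or $\gamma$. This bounds the roots of any stable $\psi_k$, as in [9, Lemma 1]. Their real parts are negative and sum to $-c_1$, so
$$\sum|\lambda|^2=2\sum(\operatorname{Re}\lambda)^2-\sum\lambda^2\le2c_1^2-(c_1^2-2c_2)=:R^2.$$

Fix $\gamma>2\cdot3^d(R+n)^n$, and let $k$ be stabilizing. At each point $s=-j\pm\frac13$ with $1\le j\le d$,
$$|\chi_k(s)-a(s)|=\frac{|\psi_k(s)-\psi_0(s)|}\gamma\le\frac{2(R+n)^n}\gamma<3^{-d}\le|a(s)|.$$
Hence $\chi_k$, like $a$, changes sign on each interval $(-j-\frac13,-j+\frac13)$, and it has exactly one root in each. Its roots are $-i-k_i$, so $\|k-k^\pi\|_\infty<\frac13$ for some $\pi$.

The stabilizing set is therefore covered by $d!$ disjoint open cubes and meets each of them. ∎

The bound $(n-2)!$ exceeds both the Fibonacci bound and $2^{n-1}$ for all $n\ge7$.

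## 5. The worst-case growth rate.

Our main theorem covers every number of gains up to $n^2$.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for all $n\ge3$ and $1\le d\le n^2$,*
$$\left(\frac{2n^2}d\right)^{cd}\le N_{\rm diag}(n,d)\le N(n,d)\le\left(\frac{14n^2}d\right)^d. \tag{5.1}$$
*Moreover,*
$$2^{\lfloor n/216\rfloor^2}\le N_{\rm diag}(n,n^2)\le\sup_{d\ge1}N(n,d)\le14^{n^2}. \tag{5.2}$$

A construction that spends a fixed number of states on each binary choice yields only $2^{O(n)}$ components. We will instead impose on the order of $n^2$ equations at once, through the kernels of symmetric matrices of size $O(n)$.

### 5.1. From kernels to components.

The first tool is frequency separation [1, 2, 9, 10]. We need it only for bounded gains, but for arbitrary input and output dimensions. A proof is given in Appendix A.

**Lemma 5.2.** *Let $(A_j,B_j,C_j)$, $1\le j\le J$, be plants with $m$ inputs and $p$ outputs whose orders sum to $n$. There are plants $(A(\tau),B,C)$ of order $2n$ such that*
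$$\operatorname{spabs}(A(\tau)+BKC)\longrightarrow\max_j\operatorname{spabs}(A_j+B_jKC_j)\qquad(\tau\to\infty),$$
*uniformly on bounded subsets of $\mathbb R^{m\times p}$.*

Let $X_1(k),\dots,X_J(k)$ be real symmetric matrices that depend affinely on $k\in\mathbb R^d$. Call this list *admissible* if the coefficient of each $k_i$ in each $X_j$ has rank at most one. The *size* of the list is the sum of the sizes of its matrices. A *peak* is a strict local maximum of
$$k\longmapsto\sum_j\dim\ker X_j(k).$$

**Lemma 5.3.** *Suppose that an admissible list of size $\bar n$ in $d$ variables has at least $L$ peaks. Then some plant of order $12\bar n$ with $d$ diagonal gains has a closed-loop matrix with $L$ disjoint cells.*

*Proof.* Put $X=\bigoplus_jX_j$, and let $z_1,\dots,z_L$ be distinct peaks. Let $r_i=\dim\ker X(z_i)\ge1$, and let $\sigma_i(k)$ be the $r_i$th smallest singular value of $X(k)$. There are disjoint closed balls $\mathcal B_i$ centered at $z_i$ on which $\sigma_i$ vanishes only at $z_i$.

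Choose $\epsilon>0$ so that, for every $i$, it is smaller than $\min_{\partial\mathcal B_i}\sigma_i$ and smaller than all nonzero singular values of $X(z_i)$. The sets
$$U_i=\{k\in\mathcal B_i:\sigma_i(k)<\epsilon\}$$
are disjoint, bounded, and open, and $\sigma_i=\epsilon$ on $\partial U_i$. For $\rho>0$, consider the matrices
$$Y_j^\pm(k)=\rho^{-1}\bigl(X_j(k)\pm\epsilon I\bigr).$$
Since $X$ is symmetric, at least one of them is singular at each point of $\partial U_i$. None is singular at any $z_i$. Choose $\rho$ large and then $\eta>0$ small, so that every eigenvalue $\mu$ of every $Y_j^\pm(z_i)$ satisfies $\eta<|\mu|<\frac12$.

Next, define
$$H=\begin{bmatrix}0&1&0\\0&0&1\\-1-\eta^2&-1&-1\end{bmatrix},\qquad G=\begin{bmatrix}0&0&0\\0&0&0\\2&1&1\end{bmatrix}.$$
The characteristic polynomial of $H-\mu G$ is
$$s^3+(1+\mu)s^2+(1+\mu)s+1+\eta^2+2\mu. \tag{5.3}$$
For $\eta<|\mu|<\frac12$, its coefficients are positive and
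$$(1+\mu)^2-(1+\eta^2+2\mu)=\mu^2-\eta^2>0.$$
It is then stable by the Routh–Hurwitz criterion. For $\mu=0$, it equals $(s+1)(s^2+1)+\eta^2$ and has a real root below $-1$. Since its roots sum to $-1$, we get $\operatorname{spabs}H>0$.

Set
$$F_j^\pm(k)=I\otimes H-Y_j^\pm(k)\otimes G.$$
Diagonalizing $Y_j^\pm(k)$, as in [5], shows that $F_j^\pm(k)$ is similar to the direct sum of the matrices $H-\mu G$ over the eigenvalues $\mu$ of $Y_j^\pm(k)$. Thus all $F_j^\pm(z_i)$ are stable, while at each point of $\partial U_i$ some $F_j^\pm$ has positive spectral abscissa. The sets $U_i$ are therefore cells of $\bigoplus_{j,\pm}F_j^\pm$.

Because $G$ has rank one, each $F_j^\pm$ has the form (2.1). These families come from plants with a common diagonal gain and total order $6\bar n$. Lemmas 5.2 and 2.1(b) merge them into one plant of order $12\bar n$ with the same cells. ∎

*Example 1.* The $1\times1$ matrices $k_i-j$, for $1\le i\le d$ and $1\le j\le q$, form an admissible list of size $qd$. Every point of $\{1,\dots,q\}^d$ is a peak. Hence
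$$N_{\rm diag}(12qd,d)\ge q^d. \tag{5.4}$$

### 5.2. A list with many peaks.

The next lemma fits $t^2$ independent permutation problems into matrices whose size is linear in $t$. The weights are adapted from Strassen's degeneration [13]. Continuing real solutions from a degenerate system is the principle behind Viro's method [14].

**Lemma 5.4.** *For all integers $q\ge2$ and $t\ge1$, there is an admissible list of size at most $2(q^3+1)t$, in at most $3qt^2$ variables, with at least $(q!)^{t^2}$ peaks.*

*Proof.* We first construct matrix equations with many isolated solutions. For $a,b\in\{1,\dots,t\}$ and $0\le l\le q$, put
$$v_l(a,b)=qa+l(b-a),\qquad V_l=\{v_l(a,b):1\le a,b\le t\}.$$
Each $V_l$ consists of integers in $[q,qt]$, so $|V_l|\le\min(qt,t^2)$. Also, $V_0=V_q=\{q,2q,\dots,qt\}$.

Introduce $qt^2$ variables $x_{abl}$, $1\le l\le q$, and a parameter $\delta>0$. For $1\le j,l\le q$, let $W_{jl}(x)$ have rows indexed by $V_{l-1}$ and columns indexed by $V_l$. Its entry in position $(v_{l-1}(a,b),v_l(a,b))$ is
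$$\delta^{(b-a)^2}(x_{abl}-j),$$
and its other entries are zero. This is well defined, because the position determines first $b-a$ and then $a$. Let
$$P_j(x)=W_{j1}(x)W_{j2}(x)\cdots W_{jq}(x),$$
which is a $t\times t$ matrix.

The $(qa,qb)$ entry of $P_j$ is a sum over paths from $qa$ to $qb$ through $V_0,\dots,V_q$. A path with steps $s_1,\dots,s_q$ carries $\delta$ to the power $\sum_ls_l^2$. Since $\sum_ls_l=q(b-a)$,
$$\sum_ls_l^2=q(b-a)^2+\sum_l\bigl(s_l-(b-a)\bigr)^2.$$
The last sum is a nonnegative integer. It vanishes only for the path $v_0(a,b),\dots,v_q(a,b)$. Therefore
$$\delta^{-q(b-a)^2}P_j(x)_{qa,qb}=\prod_{l=1}^q(x_{abl}-j)+\delta R_{abj}(x,\delta), \tag{5.5}$$
where $R_{abj}$ is a real polynomial.

Setting the right sides of (5.5) to zero gives $qt^2$ equations in $qt^2$ unknowns. At $\delta=0$, each choice of $t^2$ permutations $\pi_{ab}$ of $\{1,\dots,q\}$ gives a solution $x_{abl}=\pi_{ab}(l)$. At this solution, equation $(a,b,j)$ has exactly one nonzero partial derivative, namely the one in $x_{abl}$ with $\pi_{ab}(l)=j$. The Jacobian is thus invertible. By the implicit function theorem, we can fix $\delta>0$ so that
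$$P_1(x)=\dots=P_q(x)=0 \tag{5.6}$$
has at least $(q!)^{t^2}$ isolated real solutions.

We now express (5.6) through kernels. Let $M_j(x)$ be the matrix of the map
$$(z_1,\dots,z_q)\longmapsto(W_{j1}z_1,\ W_{j2}z_2-z_1,\ \dots,\ W_{jq}z_q-z_{q-1}),\qquad z_l\in\mathbb R^{V_l}.$$
It is affine in $x$, and it is square because $|V_0|=|V_q|$. Its size satisfies
$$\nu=\sum_{l=1}^q|V_l|\le\min\{(q^2-q+1)t,\ qt^2\}.$$
A kernel vector is determined by $z_q$, subject only to $P_jz_q=0$. Hence the symmetric matrix
$$S_j(x)=\begin{bmatrix}0&M_j(x)\\M_j(x)^\top&0\end{bmatrix}$$
has a kernel of dimension at most $2t$, with equality exactly when $P_j(x)=0$.

It remains to make the coefficients have rank one. Each variable $x_\alpha$, where $\alpha=(a,b,l)$, occurs in one entry of $M_j$. Its coefficient in $S_j$ is therefore
$$\omega_\alpha\bigl(e_{r(\alpha)}e_{r'(\alpha)}^\top+e_{r'(\alpha)}e_{r(\alpha)}^\top\bigr),$$
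where the $e_r$ are coordinate vectors and $r(\alpha)\ne r'(\alpha)$. The number $\omega_\alpha$ and the two indices do not depend on $j$. Introduce variables $y_1,\dots,y_{2\nu}$, and set
$$h_r(x,y)=y_r+\sum_{\alpha:\ r\in\{r(\alpha),r'(\alpha)\}}\omega_\alpha x_\alpha,\qquad X_j=S_j+\operatorname{diag}(h_1,\dots,h_{2\nu}).$$
In $X_j$, the coefficient of $y_r$ is $e_re_r^\top$, and the coefficient of $x_\alpha$ is
$$\omega_\alpha(e_{r(\alpha)}+e_{r'(\alpha)})(e_{r(\alpha)}+e_{r'(\alpha)})^\top.$$
The list consisting of $X_1,\dots,X_q$ and the $1\times1$ matrices $h_1,\dots,h_{2\nu}$ is thus admissible. Its size is $2\nu(q+1)\le2(q^3+1)t$, and it has $qt^2+2\nu\le3qt^2$ variables.

Let $x^*$ be an isolated solution of (5.6), and let $y^*$ be the unique vector with $h(x^*,y^*)=0$. Near $(x^*,y^*)$, no matrix in the list has a larger kernel dimension than it has at $(x^*,y^*)$. If the total dimension at a nearby point $(x,y)$ is not smaller, then every individual dimension is unchanged. The scalar blocks force $h(x,y)=0$, so $X_j=S_j$. The remaining blocks then force (5.6). Hence $x=x^*$ and $y=y^*$, which shows that $(x^*,y^*)$ is a peak. ∎

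### 5.3. Proof of Theorem 5.1.

The upper bounds come from Theorem 3.1. Lemmas 2.1(a), 5.3, and 5.4 give
$$N_{\rm diag}\bigl(24(q^3+1)t,\ 3qt^2\bigr)\ge(q!)^{t^2}. \tag{5.7}$$
Taking $q=2$ and $t=\lfloor n/216\rfloor$ proves the lower bound in (5.2), the case $t=0$ being trivial.

For (5.1), put $r=2n^2/d\ge2$, and first assume that $n$ exceeds a large absolute constant.

Suppose that $d\le\sqrt n$. Apply (5.4) with $q=\lfloor\sqrt n/12\rfloor$. Then $12qd\le n$, $q\ge n^{1/3}$, and $r\le n^3$. Thus $N_{\rm diag}(n,d)\ge r^{d/9}$.

Suppose instead that $d>\sqrt n$. Take
$$q=\lceil r^{1/5}\rceil\ge2,\qquad t=\left\lfloor\frac1{216}\sqrt{d/q}\right\rfloor.$$
Here $q=O(n^{3/10})$, so $d/q\to\infty$ uniformly in this range. For large $n$ we therefore have $t\ge\frac1{432}\sqrt{d/q}$. Clearly $3qt^2\le d$. Since $q^5\le32r=64n^2/d$, we also have
$$24(q^3+1)t\le27q^3t\le\tfrac18q^{5/2}\sqrt d\le n.$$
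Using (5.7) and $q!\ge q^{q/2}$, we obtain
$$N_{\rm diag}(n,d)\ge q^{qt^2/2}\ge r^{d/(10\cdot432^2)}.$$

Only finitely many pairs $(n,d)$ remain. With $\eta=\frac14$, the cubic (5.3) is stable at $\mu=\pm\frac13$ and unstable at $\mu=0$. Hence $N_{\rm diag}(n,d)\ge N_{\rm diag}(3,1)\ge2$ for $n\ge3$, and decreasing $c$ covers these pairs. ∎

*Remark 5.5.* By Theorem 3.1, obtaining $2^{\Omega(n^2)}$ components requires $\Omega(n^2)$ free parameters. The large number of loops in (5.2) is therefore unavoidable. If general subspaces are allowed, as in [6], the same count occurs with $B=C=I$: replace $\mathcal S$ by its image under $K\mapsto BKC$.

*Remark 5.6.* Consider an undiscounted quadratic cost with a positive definite weight on $(x,u)$ and identity initial covariance. This cost is at least a positive multiple of $\operatorname{tr}P$. By (3.2), it has a local minimizer in each bounded component. The plants given by Lemmas 5.3 and 5.4 with $q=2$ thus have $2^{\Omega(n^2)}$ locally optimal diagonal controllers for every such cost.

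## 6. Prescribed sparsity patterns.

A sparsity pattern is a subspace in which some entries of $K$ are zero and the others are free. The $\alpha$th diagonal consists of the positions $(i,j)$ with $j-i=\alpha$. A second use of quadratic weights allows each diagonal to control its own subsystem.

**Theorem 6.1.** *Let $\mathcal S\subseteq\mathbb R^{m\times p}$ be a sparsity pattern whose $d\ge1$ free entries lie on $w$ diagonals. There is a plant of order at most $226\sqrt{wd}$ for which $\mathcal K_{\mathcal S}$ has at least $2^{d/24}$ bounded components. The same lower bound holds for all plants sufficiently close to it.*

*Proof.* We first show that, for each $\ell\ge1$, some plant of order at most $113\sqrt\ell$ with exactly $\ell$ diagonal gains has at least $2^{\ell/24}$ disjoint cells. For $\ell\le5$, apply Lemma 5.3 to Example 1 with $q=2$.

For $\ell\ge6$, use Lemma 5.4 with $q=2$ and $t=\lfloor\sqrt{\ell/6}\rfloor$. The list has size at most $18t$, at most $\ell$ variables, and at least $2^{t^2}\ge2^{\ell/24}$ peaks. If some of the $\ell$ variables are unused, append a matrix $\sum_ik_iv_iv_i^\top$ in those variables, with the matrices $v_iv_i^\top$ linearly independent. Size $\lceil\sqrt{2\ell}\,\rceil\le2\sqrt\ell$ suffices, because rank-one symmetric matrices span all symmetric matrices. The appended matrix vanishes only when its variables do, so each old peak extends by zeros to a peak. Lemma 5.3 gives a plant of order at most $12(18/\sqrt6+2)\sqrt\ell\le113\sqrt\ell$.

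Now let $\ell_\alpha$ be the number of free entries on diagonal $\alpha$. For each $\alpha$ with $\ell_\alpha>0$, take the plant just constructed with $\ell=\ell_\alpha$, and label its gains by these entries. Its closed-loop matrix has the form
$$F_\alpha(k)=A_\alpha+\sum_{j-i=\alpha}k_{ij}b_{\alpha i}c_{\alpha j}^\top.$$
Here and below, sums run over free positions. Set all otherwise undefined vectors $b_{\alpha i}$ and $c_{\alpha j}$ to zero. Different $F_\alpha$ use disjoint sets of variables, so $\bigoplus_\alpha F_\alpha$ has at least $2^{d/24}$ disjoint cells by Lemma 2.1(c).

For $\theta>0$, let $B_\alpha$ have columns $\theta^{(i+\alpha)^2}b_{\alpha i}$, $1\le i\le m$, and let $C_\alpha$ have rows $\theta^{j^2-2j\alpha}c_{\alpha j}^\top$, $1\le j\le p$. Use the coordinates $K_{ij}=\theta^{-2ij}k_{ij}$ on $\mathcal S$, which do not depend on $\alpha$. The three exponents add up to a square, so
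$$A_\alpha+B_\alpha KC_\alpha=A_\alpha+\sum_{i,j}\theta^{(j-i-\alpha)^2}k_{ij}b_{\alpha i}c_{\alpha j}^\top.$$
As $\theta\to0$, this affine family in $k$ converges to $F_\alpha$.

By Lemma 2.1(b), the cells of the direct sum persist for some fixed $\theta>0$. Lemma 5.2 then merges the plants $(A_\alpha,B_\alpha,C_\alpha)$, and the cells persist again for large $\tau$. By the Cauchy–Schwarz inequality, the resulting order is at most
$$226\sum_\alpha\sqrt{\ell_\alpha}\le226\sqrt{wd}.$$
Both conclusions now follow from Lemma 2.1. ∎

Controllable and observable plants are dense, so the plant in Theorem 6.1 can be chosen with both properties.

**Corollary 6.2.** *There is $c'>0$ such that the following exist for every sufficiently large $n$:*

(a) *a plant of order $n$ with $m=p\le n$ whose unconstrained stabilizing output-feedback gains form at least $2^{c'n^{4/3}}$ components;*

(b) *a plant of order $n$ with $C=I$ and $m\le n$, together with a sparsity pattern, whose stabilizing gains form at least $2^{c'n^{3/2}}$ components.*

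*Proof.* For (a), take the full $m\times m$ pattern with $m=\lfloor(n/320)^{2/3}\rfloor$. Then $d=m^2$ and $w<2m$. Theorem 6.1 gives at least $2^{m^2/24}$ components with order at most $320m^{3/2}\le n$. Add decoupled stable states to reach order $n$.

For (b), take $m=\lfloor n/679\rfloor$ and the $m\times m$ pattern $|i-j|\le\sqrt m$. Then $w\le3\sqrt m$ and $m^{3/2}\le d\le wm$. Theorem 6.1 gives at least $2^{m^{3/2}/24}$ components with order at most $678m$.

Append $m$ states with $\dot z=-z$, and replace the output by $Cx+z$. The closed-loop matrix is block triangular, so the stabilizing set is unchanged. Pad to order $n$ as before. The output matrix now has full row rank, so the outputs can serve as the first $m$ state coordinates. In these coordinates the controller is the sparse state feedback $[K\ \ 0]$. ∎

## 7. Conclusion.

For $n\ge3$ and $1\le d\le n^2$, the logarithm of the largest number of components of the stabilizing set has order $d\log(2n^2/d)$. Independent scalar loops already attain this order. The overall worst case is $2^{\Theta(n^2)}$, and the worst case for diagonal state feedback is $e^{n\log n+O(n)}$.

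Several questions remain. The constants in Theorem 5.1 are far apart, and we have not tried to optimize them. The lower bounds in Corollary 6.2 do not meet the upper bound $14^{n^2}$. Finally, our plants use widely separated scales, and it would be useful to know how many components survive when the data are bounded and a fixed stability margin is required.

## Appendix A. Proof of Lemma 5.2.

*Proof.* Define the real plant
$$\dot\xi_j=A_j\xi_j-j\tau\eta_j+2B_ju,\qquad\dot\eta_j=j\tau\xi_j+A_j\eta_j,\qquad y=\sum_{j=1}^JC_j\xi_j.$$
Let $\mathbf i$ be the imaginary unit, and use the coordinates $\zeta_{\pm j}=\xi_j\pm\mathbf i\eta_j$. The closed-loop matrix becomes $\mathbf i\tau\Omega+M$. Its blocks, indexed by $j,l\in\{\pm1,\dots,\pm J\}$, are given by
$$\Omega_{jl}=j\,\delta_{jl}I,\qquad M_{jl}=\delta_{jl}A_{|j|}+B_{|j|}KC_{|l|},$$
where $\delta_{jl}$ is the Kronecker symbol.

Let $M_0$ be the block diagonal part of $M$, and put $Z=\mathbf i\tau\Omega+M_0$. Then
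$$\operatorname{spabs}Z=\max_j\operatorname{spabs}(A_j+B_jKC_j).$$

Define $W_{jj}=0$ and $W_{jl}=\mathbf iM_{jl}/(j-l)$ for $j\ne l$, so that $\mathbf i(\Omega W-W\Omega)=M_0-M$. With $T=I+W/\tau$, direct expansion gives
$$(\mathbf i\tau\Omega+M)T-TZ=\tau^{-1}(MW-WM_0).$$
Restrict $K$ to a bounded set. For large $\tau$, the matrix $T$ is invertible, and the closed-loop matrix is similar to $Z+E$ with $\|E\|_2=O(1/\tau)$ uniformly in $K$.

Triangularize each block of $M_0$ unitarily. This also triangularizes $Z$, and the strictly upper triangular part has norm at most a constant $\beta$ independent of $\tau$ and $K$. Fix $\epsilon>0$. If $\lambda$ has distance at least $\epsilon$ from the spectrum of $Z$, a finite Neumann series gives
$$\|(\lambda I-Z)^{-1}\|_2\le\sum_{r=0}^{2n-1}\frac{\beta^r}{\epsilon^{r+1}}.$$

For large $\tau$, uniformly in $K$, the norm $\|E\|_2$ is smaller than the reciprocal of this bound. All eigenvalues of $Z+\sigma E$, $0\le\sigma\le1$, then lie in the union of the open $\epsilon$-disks around the eigenvalues of $Z$. By continuity in $\sigma$, each connected component of this union contains equally many eigenvalues of $Z$ and of $Z+E$. Each such component has diameter at most $4n\epsilon$. Hence
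$$|\operatorname{spabs}(Z+E)-\operatorname{spabs}Z|\le4n\epsilon.$$
Since $\epsilon$ was arbitrary, the lemma follows. ∎

## REFERENCES

[1] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, *Complexity of Output Feedback Stabilization*, arXiv:2609.20636, 2026.

[2] G. Barkai and I. Shames, *On the NP-Hardness of Unconstrained Static Output Feedback Stabilization*, arXiv:2609.38728, 2026.

[3] J. Bu, A. Mesbahi, and M. Mesbahi, *On Topological and Metrical Properties of Stabilizing Feedback Gains: The MIMO Case*, arXiv:1904.02737, 2019.

[4] C.-Y. Chang, F. Gesmundo, and J. Zuiddam, *Border Subrank of Higher Order Tensors and Algebras*, arXiv:2604.19872, 2026.

[5] J. A. Fax and R. M. Murray, *Information flow and cooperative control of vehicle formations*, IEEE Trans. Automat. Control, 49 (2004), pp. 1465–1476.

[6] H. Feng and J. Lavaei, *Connectivity properties of the set of stabilizing static decentralized controllers*, SIAM J. Control Optim., 58 (2020), pp. 2790–2820.

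[7] E. N. Gryazina and B. T. Polyak, *Stability regions in the parameter space: D-decomposition revisited*, Automatica, 42 (2006), pp. 13–26.

[8] D. Lee, *When Can a Control Problem Be Turned into an LMI? Algebraic and Topological Obstructions to Convexification*, arXiv:2612.42821, 2026.

[9] Z. Liu, *Computational Complexity of Static Output Feedback Stabilization*, arXiv:2610.00390, 2026.

[10] J. Löfberg, *Static Output-Feedback Stabilization Is NP-Hard*, arXiv:2609.16886, 2026.

[11] J. Milnor, *On the Betti numbers of real varieties*, Proc. Amer. Math. Soc., 15 (1964), pp. 275–280.

[12] A. Morgan and A. Sommese, *A homotopy for solving general polynomial systems that respects m-homogeneous structures*, Appl. Math. Comput., 24 (1987), pp. 101–113.

[13] V. Strassen, *Relative bilinear complexity and matrix multiplication*, J. Reine Angew. Math., 375/376 (1987), pp. 406–443.

[14] B. Sturmfels, *Viro's theorem for complete intersections*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 21 (1994), pp. 377–386.

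[15] P. Vrana and M. Christandl, *Entanglement distillation from Greenberger–Horne–Zeilinger shares*, Comm. Math. Phys., 352 (2017), pp. 621–627.
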